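# Earliest Arrival Polymatroid-Based Packing of Branchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds' branching theorem and its polymatroid-based extension by Matsuoka and Szigeti (2017) tell when given capacities suffice to serve every vertex of a directed graph. If capacities are rates, these theorems settle one deadline at a time. We ask whether one packing can be optimal for all deadlines. Throughout, rates are constant and transit times are zero.

For divisible packets the answer is yes. A single schedule, built on one fixed packing of branchings, maximizes at every moment the least rank received by a vertex. It also maximizes the least rank among the vertices whose rank can still grow. It attains a min-max formula and can be found in strongly polynomial time. It remains optimal under every concave nondecreasing transform of the rank function for which the supplies suffice. This extends the single-sink earliest arrival theorem of Hajek and Ogier to broadcasting. For indivisible packets sent in rounds, deciding whether two rounds suffice is NP-complete. In that setting a $1-1/e$ fraction of the divisible optimum can be guaranteed after all rounds simultaneously, and no larger constant can.

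## 1 Introduction

For a directed graph $D=(V,A)$ and $X\subseteq V$, we denote by $\Delta_D^-(X)$, or $\Delta^-(X)$, the set of arcs entering $X$. We write $U(X)$ for the set of vertices from which $X$ is reachable, and call $X$ *closed* if $U(X)=X$. An *$R$-branching* is an acyclic subgraph whose vertex set contains $R$, in which the vertices of $R$ have in-degree 0 and the others have in-degree 1. It need not be spanning. For vectors, $z(Q)$ is the sum of the coordinates in $Q$, and $\vee,\wedge$ are the coordinatewise maximum and minimum. A minimum over the empty set is $\infty$.

Our starting point is the following classical result.

**Theorem 1** (Edmonds [2]). *There are arc-disjoint spanning $R_i$-branchings $(i=1,\dots,k)$ if and only if $|\Delta^-(X)|\ge|\{i\mid R_i\cap X=\emptyset\}|$ for every nonempty $X\subseteq V$.*

Durand de Gevigney, Nguyen and Szigeti [1] required instead that the roots reaching each vertex form a base of a matroid. Matsuoka and Szigeti [16] passed to capacities and polymatroids.

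**Definition 1.** A *polymatroid* on a finite set $S$ is a nondecreasing submodular function $r:2^S\to\mathbb R_{\ge0}$ with $r(\emptyset)=0$. Let $\mathrm P(r):=\{x\in\mathbb R^S_{\ge0}\mid x(Q)\le r(Q)\ \forall Q\subseteq S\}$. A *base* is a vector $x\in\mathrm P(r)$ with $x(S)=r(S)$. The *rank* of $z\in[0,\infty]^S$ is

$$r[z]:=\min_{Q\subseteq S}\{r(Q)+z(S\setminus Q)\}=\max\{x(S)\mid x\in \mathrm P(r),\ x\le z\}.\tag{1}$$

For the equality in (1), see [21, Chapter 44]. Given $\pi:S\to2^V$, put $\pi^\dagger(X):=\{s\mid\pi(s)\cap X\ne\emptyset\}$. Given $d\in\mathbb R^S_{\ge 0}$, let $d|_Q$ agree with $d$ on $Q$ and vanish elsewhere.

**Problem 1.** *Given $D$, integral capacities $c$, an integral polymatroid $r$, an integral vector $d$ and a map $\pi$, find for each $s$ a family of $d(s)$ $\pi(s)$-branchings. Each arc $a$ may be used at most $c(a)$ times, and for each vertex $v$ the numbers of branchings of the various $s$ containing $v$ must form a base.*

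**Theorem 2** (Matsuoka–Szigeti [16]). *Problem 1 is solvable if and only if $d|_{\pi^\dagger(v)}\in\mathrm P(r)$ for every $v$ and $c(\Delta^-(X))+r[d|_{\pi^\dagger(X)}]\ge r(S)$ for every nonempty $X$. A solution can be found in strongly polynomial time.*

Király [13] treated the matroid version in which each vertex needs only a base of the elements that can reach it. See [11] for a short proof and [14] for weighted versions.

Think of $s$ as a file of size $d(s)$ stored at $\pi(s)$, of $r$ as the joint information content, and of $c$ as transmission rates. For a fixed deadline $t$, one can maximize the least rank of a vertex by using capacities $tc$ and truncating $r$, as noted for matroids in [1]. The resulting packing depends on $t$, and a packing for an early deadline may waste capacity that a later one needs. *Is there one packing that is optimal at all times?*

For flows to one sink, this is Gale's earliest arrival property [7]. With several sources and zero transit times such flows were constructed by Hajek and Ogier [10]; see also Fleischer [5]. Their static counterparts are the lexicographically optimal flows and bases of Megiddo [17] and Fujishige [6], and Nakamura's universal pairs of bases [18]. With several sinks, earliest arrival flows need not exist [19]. Recent work on broadcasting, such as [4], concerns the completion time. To our knowledge the question has not been considered for packings of branchings, even in the setting of Theorem 1.

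We answer it affirmatively for divisible packets, in the generality of polymatroids and reachability (Theorem 4). For indivisible packets we determine the exact worst-case loss (Theorem 6). The main idea is that, within a strongly connected component, the demands of all deadlines combine into one convex function $\varphi$ of the rank. Then $\varphi(0)-\varphi\circ r$ is again a polymatroid, and a static packing for it serves every deadline. Polymatroids thus arise even when the files are independent.

Polymatroids are given by value oracles, and we use the following tool.

**Theorem 3** ([12, 20]). *A minimizer of a submodular function given by a value oracle can be found in strongly polynomial time.*

Section 2 defines the continuous and the discrete version and states the results. Section 3 proves the negative results on the discrete version. Section 4 solves the continuous version, and Section 5 gives the algorithm for the discrete one. Section 6 discusses limits of the main theorem.

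## 2 Problem setting

An *instance* consists of $D$, rates $c:A\to\mathbb R_{\ge0}$, a polymatroid $r$ on $S$, supplies $d:S\to\mathbb R_{>0}$ and a map $\pi:S\to2^V$. We always assume $d(s)\ge r(s)$ for all $s$. This is no restriction: replacing $r$ by the polymatroid $Q\mapsto r[d|_Q]$ changes the rank of no vector $z\le d$ [21, Section 44.1]. By (1), the assumption gives

$$r[z\wedge d]=r[z]\quad\text{for all }z.\tag{2}$$

A *packet* of $s$ is a pair $(s,\theta)$ with $\theta\in[0,d(s))$. Sets of packets are measured by length.

**Definition 2.** A *packing over time* assigns to each packet $\omega=(s,\theta)$ and each time $t\ge0$ a $\pi(s)$-branching $B_\omega(t)$, measurably in $\omega$, such that

- (t1) $B_\omega(0)$ has no arcs, and $B_\omega(t)\subseteq B_\omega(t')$ for $t\le t'$;
- (t2) for $a\in A$ and $t\le t'$, the packets $\omega$ for which $a$ lies in $B_\omega(t')$ but not in $B_\omega(t)$ have measure at most $(t'-t)c(a)$.

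Let $x^v(t)(s)$ be the measure of the packets $\omega$ of $s$ such that $B_\omega(t)$ contains $v$. The *value* of $v$ at time $t$ is $r[x^v(t)]$. Unlike in Problem 1, a vertex may hold redundant packets.

Put $R(X):=r(\pi^\dagger(U(X)))$. The value of $v$ never exceeds $R(v)$, and $v$ is *complete* when equality holds. The *level* of a closed set $W$ is the least value of an incomplete vertex of $W$. The level remains informative when some vertex can be reached by very little data.

**Problem 2** (Continuous Version). *Find a packing over time that maximizes, for all $t>0$ simultaneously, the least value of a vertex and the level of every closed set.*

Define

$$\begin{aligned}
g_t(X)&:=t\,c(\Delta^-(X))+r(\pi^\dagger(X)),\\
m(t)&:=\min\{g_t(X)\mid\emptyset\ne X\subseteq V\},\\
\ell_t(W)&:=\min\{g_t(X)\mid\emptyset\ne X\subseteq W,\ g_t(X)<R(X)\}.
\end{aligned}$$

If $h:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is concave and nondecreasing with $h(0)=0$, then $h\circ r$ is a polymatroid. Call such an $h$ *admissible* if $h(r(s))\le d(s)$ for all $s$.

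**Theorem 4.** *Every instance has a packing over time with the following properties.*

*(a) For every $t>0$, the least value of a vertex is $m(t)$, and no packing over time achieves more.*

*(b) For every $t>0$ and every closed set $W$, the level of $W$ is $\ell_t(W)$, and no packing over time achieves more.*

*(c) For every admissible $h$, the same packing satisfies (a) and (b) for the instance with $h\circ r$ in place of $r$.*

*This packing can be found in strongly polynomial time.*

We point out three special cases.

- Part (b) with $W=V$ and $t=1$ says that all vertices can be completed if and only if $c(\Delta^-(X))+r(\pi^\dagger(X))\ge R(X)$ for all $X$. This is the fractional form of Király's condition.
- Let $r(Q)=d(Q)$ and let $o$ be a sink holding no file. Add an arc of rate $c(A)$ from $o$ to every other vertex. Then $m(t)$ is attained by a set containing $o$, and paths to $o$ avoid the new arcs. So (a) yields the earliest arrival flows of [10].
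- Let $r(Q)=|Q|$. By (c), one packing is optimal for all polymatroids whose rank depends only on cardinality, provided the supplies suffice. Optimizing for all concave functions at once was studied, approximately and for costs of single-sink trees, by Goel and Estrin [9].

**Example.** Let $u$ and $u'$ each hold one file of size 2, and let $r(Q)=d(Q)$. Take arcs $uu',u'u$ of rate 1 and arcs $uv,u'v'$ of rate 3. Then $m(t)=\min\{3t,2+t,4\}$. Sending packets only along spanning arborescences gives $v$ a value of at most $2t$. An optimal packing uses the two spanning arborescences and the two single arcs $uv,u'v'$, each at rate 1. The auxiliary polymatroid of Section 4 gives rank 2 to each file and rank 3 to the pair.

Now let $c,r,d$ be integral. A *discrete packing over time* is defined as in Definition 2, except that the packets are $(s,1),\dots,(s,d(s))$, measure means cardinality, and times are integers. The passage from time $t-1$ to time $t$ is *round* $t$. A packet may cross several arcs in one round.

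**Problem 3** (Discrete Version). *Given an integral instance and an integer $T$, decide whether some discrete packing over time gives every vertex the value $r(S)$ at time $T$.*

**Theorem 5.** *Problem 3 restricted to $T=2$, $r(Q)=|Q|$, $d\equiv1$ and $D$ an arborescence is NP-complete.*

For integers $T\ge1$ and $k$, let $F_T(k):=k-\lceil k/T\rceil=\lfloor(1-1/T)k\rfloor$. Let $F_T^t$ be the $t$-th iterate of $F_T$.

**Theorem 6.** *(a) Every integral instance has a discrete packing over time such that, for all integers $T\ge1$ and $t\ge0$, every vertex has value at least $m(T)-F_T^t(m(T))$ at time $t$. Each round can be computed in strongly polynomial time.*

*(b) For all positive integers $k,T$ there is an integral instance with $m(T)=r(S)=k$ in which every discrete packing over time has, at every time $t$, a vertex of value at most $k-F_T^t(k)$.*

Taking $T=t$ in (a) gives the value $(1-1/e)m(t)$ at every time $t\ge1$. Letting $k$ and then $T$ grow in (b) shows that no larger constant is possible. Likewise, if divisible packets can deliver rank $k\ge1$ to every vertex by time 2, then indivisible ones need exactly $\lfloor\log_2k\rfloor+1$ rounds in the worst case.

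## 3 Discrete version

In this section $r(Q)=|Q|$ and $d\equiv1$, so packets are elements of $S$. We describe $\pi$ by listing the packets that each vertex lacks initially.

*Proof of Theorem 5.* Membership in NP is clear. Vertex Cover is NP-complete [8]. By adding isolated vertices or disjoint triangles, we may assume that the graph $G$ has $2\gamma$ vertices and that a cover of size $\gamma$ is sought.

Let $S:=V(G)$. Take a vertex $o$ lacking nothing, a vertex $v$ lacking everything, and an arc $ov$ of rate $\gamma$. For each edge $e$ of $G$, take a vertex $v_e$ lacking the two ends of $e$, and an arc $vv_e$ of rate 1.

If two rounds suffice, each $v_e$ receives an end of $e$ in the first round. Hence the at most $\gamma$ packets reaching $v$ in that round cover $G$. Conversely, given a cover of size $\gamma$, send it to $v$ in the first round and send the rest in the second. Then each $v_e$ can receive one missing packet in each round. □

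*Proof of Theorem 6(b).* Let $|S|=k$ and $k_i:=F_T^i(k)$. There is a vertex $o$ lacking nothing. For each $i$ with $k_i>0$ and each chain $S=Q_0\supset\dots\supset Q_i$ with $|Q_j|=k_j$, there is a vertex $(Q_0,\dots,Q_i)$ lacking exactly $Q_i$. Its only entering arc comes from $(Q_0,\dots,Q_{i-1})$, or from $o$ if $i=0$. This arc has rate $\lceil k_i/T\rceil=k_i-k_{i+1}$.

If $o\in X$, then $g_T(X)\ge k$, with equality for $X=V$. Any other nonempty $X$ contains a vertex $(Q_0,\dots,Q_i)$ whose parent is outside $X$, so $g_T(X)\ge k_i+(k-k_i)$. Thus $m(T)=k$.

Fix a discrete packing over time. We show by induction that, whenever $k_t>0$, some vertex $(Q_0,\dots,Q_t)$ still lacks all of $Q_t$ at time $t$. This is clear for $t=0$. Suppose that it holds for $t$ and that $k_{t+1}>0$. In round $t+1$ this vertex receives at most $k_t-k_{t+1}$ packets, so afterwards it still lacks some set $Q_{t+1}\subset Q_t$ of size $k_{t+1}$. Its child $(Q_0,\dots,Q_{t+1})$ can obtain these packets only through it, and so lacks them too. □

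## 4 Continuous version

In this section we prove Theorem 4. Let $\infty_Q$ be the vector equal to $\infty$ on $Q$ and 0 elsewhere, and let $\chi_s$ be the unit vector of $s$. For a family $(z_v)$ of vectors, write $z_X:=\bigvee_{v\in X}z_v$.

### 4.1 The algorithm

The static part of the algorithm is the procedure below. It is a variant of the reduction procedure of [16], and its analysis follows the tight-set method of Lovász [15] and of [1, 16]. We give full proofs because we need real data, vertices without a requirement, and vectors combined by maximum.

**Procedure Push.** The input consists of a directed graph $H=(W,E)$, a nonempty set $C\subseteq W$ containing the heads of all arcs, capacities $b:E\to\mathbb R_{\ge0}$, a polymatroid $q$ on $S$, and vectors $z_v\in[0,\infty]^S$ for $v\in W$. Put

$$\sigma(X):=b(\Delta_H^-(X))+q[z_X]-q(S),\qquad \sigma_s(X):=b(\Delta_H^-(X))+q[z_X\vee\infty_{\{s\}}]-q(S).$$

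The input must satisfy

$$\sigma(X)\ge0\quad\text{for all }X\subseteq W\text{ with }X\cap C\ne\emptyset.\tag{3}$$

For an arc $uv$ and an element $s$ with $z_u(s)>z_v(s)$, let $\mu(uv,s)$ be the least of the following four numbers:

$$b(uv),\tag{4}$$
$$\min\{z_w(s)-z_v(s)\mid w\in W,\ z_w(s)>z_v(s)\},\tag{5}$$
$$\min\{\sigma(X)\mid uv\in\Delta_H^-(X),\ z_X(s)>z_v(s)\},\tag{6}$$
$$\min\{\sigma_s(X)\mid uv\in\Delta_H^-(X)\}.\tag{7}$$

While some $\mu=\mu(uv,s)$ is positive, perform a *push*: subtract $\mu$ from $b(uv)$ and add it to $z_v(s)$.

**Algorithm Earliest Arrival Packing.**

**Step 1.** Set $y_v:=\infty_{\pi^\dagger(v)}$ for all $v\in V$. In the end, $y_v(s)$ will be the rate at which $v$ receives $s$.

**Step 2.** Process the strongly connected components $C$ of $D$ in topological order, upstream components first. Let $W:=U(C)$, and let $H$ consist of $W$ and the arcs with head in $C$. Using the current vectors, define

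$$\kappa(Q):=\min\{c(\Delta_H^-(X))+y_X(S\setminus Q)\mid X\subseteq W,\ X\cap C\ne\emptyset\}.\tag{8}$$

Consider the points $(r(Q),\kappa(Q))$ with $\kappa(Q)<\infty$. They include $(r(S),0)$, as $X=W$ shows. Let $\alpha_0$ be their least abscissa, and let $\varphi:[\alpha_0,r(S)]\to\mathbb R$ describe the lower boundary of their convex hull. Extend $\varphi$ to $[0,r(S)]$ by prolonging its first segment; if $\alpha_0=r(S)$, put $\varphi\equiv0$. Run Push on $H$, $C$ and the vectors $y_v$, with $b:=c$ and

$$q(Q):=\varphi(0)-\varphi(r(Q)).$$

**Step 3.** For each $s$, let $\Lambda_1<\dots<\Lambda_p$ be all finite positive values that the coordinates $y_v(s)$ took during Step 2, and let $\Lambda_0:=0$. Let $B^{s,j}$ have vertex set $\{v\mid y_v(s)\ge\Lambda_j\}$. For each such vertex $v\notin\pi(s)$, it contains the arc of the push that first made $y_v(s)\ge\Lambda_j$. Give it the rate $\lambda^{s,j}:=\Lambda_j-\Lambda_{j-1}$.

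**Step 4.** For each $s$, put $T_j:=d(s)/\Lambda_j$ and define maps $\xi_j:[0,T_j)\to[0,d(s))$ as follows. Let $\xi_1(t):=\Lambda_1t$. For $j\ge2$, let $\xi_j$ run at speed $\lambda^{s,j}$ through the intervals forming

$$\bigcup_{i<j}\xi_i\big([T_j,T_{j-1})\big).\tag{9}$$

At each time $t<T_j$, *send* the packet $(s,\xi_j(t))$ along $B^{s,j}$: add to its current branching those arcs of $B^{s,j}$ whose heads it does not yet contain. Let $B_\omega(t)$ be the result of all sendings of $\omega$ before time $t$.

### 4.2 Preliminaries

Let $r$ be any polymatroid. We say that $z$ *spans* $z'$ if $r[z\vee z']=r[z]$.

**Lemma 1.** *(a) The rank is nondecreasing, and $r[z]+r[z']\ge r[z\vee z']+r[z\wedge z']$.*

*(b) If $z$ spans $z'$, then so does every $\bar z\ge z$. Spanning is transitive. If $z$ spans $z'$ and $z''$, then it spans $z'\vee z''$.*

*(c) If $z$ does not span $z'$, then there is an $s$ with $z'(s)>z(s)$ and $r[z+\varepsilon\chi_s]=r[z]+\varepsilon$ for all small $\varepsilon>0$.*

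*(d) We have $r[\infty_Q]=r(Q)$. Hence a vector of rank $r(Q)$ that vanishes outside $Q$ spans $\infty_Q$.*

*Proof.* (a) Monotonicity is clear. Checking each coordinate gives

$$z(S\setminus Q)+z'(S\setminus Q')\ge(z\vee z')(S\setminus(Q\cup Q'))+(z\wedge z')(S\setminus(Q\cap Q')).\tag{10}$$

Apply this to minimizers in (1), and add the submodular inequality for $r$.

(b) By (a), $r[\bar z]+r[z\vee z']\ge r[\bar z\vee z']+r[z]$, which gives the first statement. Now let $z$ span $z'$, and let $z$ or $z'$ span $z''$. Then $z\vee z'$ spans $z''$, so $r[z\vee z'\vee z'']=r[z\vee z']=r[z]$. This gives the other two statements.

(c) By submodularity, the union $Q^*$ of all minimizers for $z$ in (1) is a minimizer. If $z'\le z$ outside $Q^*$, then $Q^*$ shows that $r[z\vee z']\le r[z]$. So $z'(s)>z(s)$ for some $s\notin Q^*$. Adding $\varepsilon$ to $z(s)$ raises the terms of (1) with $s\notin Q$ by $\varepsilon$, and the other terms are strictly larger than $r[z]$.

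(d) This is immediate from (1). □

Since $z_{X\cup Y}=z_X\vee z_Y$ and $z_{X\cap Y}\le z_X\wedge z_Y$, part (a) shows that $X\mapsto r[z_X]$ is submodular. In particular, $\sigma$ and $\sigma_s$ are submodular.

**Lemma 2.** *In any packing over time, every vertex of $X$ has value at most $g_t(X)$ at time $t$. If $g_t(X)<R(X)$, then some vertex of $X$ is incomplete at time $t$.*

*Proof.* Let $z:=\bigvee_{v\in X}x^v(t)$. If a packet of an element outside $\pi^\dagger(X)$ has reached $X$, then its branching contains an arc entering $X$. By (t1) and (t2), $z(S\setminus\pi^\dagger(X))\le t\,c(\Delta^-(X))$. Hence $r[z]\le g_t(X)$, which proves the first statement.

If all vertices of $X$ are complete, then $z$ spans $\infty_{\pi^\dagger(U(X))}$ by Lemma 1(b) and (d). Then $R(X)\le r[z]\le g_t(X)$. □

### 4.3 Correctness of the algorithm

Termination of Push is proved in Lemma 6.

**Lemma 3.** *A push preserves (3) and increases no value of $\sigma$ or of any $\sigma_s$. When Push stops, $q[z_v]=q(S)$ for all $v\in C$.*

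*Proof.* Consider a push of $\mu$ on $(uv,s)$. By (5), the new $z_v(s)$ is at most $z_u(s)$. So if $uv$ does not enter $X$, then neither $z_X$ nor $b(\Delta_H^-(X))$ changes.

If $uv$ enters $X$, then $b(\Delta^-_H(X))$ falls by $\mu$ and each rank grows by at most $\mu$. Thus none of the functions increases. If $z_X(s)>z_v(s)$, then $\sigma(X)$ stays nonnegative by (6). Otherwise, (1) gives

$$q[z_X+\mu\chi_s]=\min\{q[z_X]+\mu,\ q[z_X\vee\infty_{\{s\}}]\}.$$

So $\sigma(X)$ becomes $\min\{\sigma(X),\sigma_s(X)-\mu\}$, which is nonnegative by (7).

Now suppose that $q[z_v]<q(S)$ for some $v\in C$. We exhibit a pair with positive $\mu$. Call a set $X$ *tight* if it meets $C$ and $\sigma(X)=0$. Call a tight set $X$ *uneven* if $q[z_{v_0}]<q[z_X]$ for some $v_0\in X\cap C$. By (3), $q[z_W]=q(S)$, so $W$ is tight and uneven. Choose a minimal uneven tight set $X$ and a corresponding $v_0$.

Let $Y$ be the set of vertices from which $v_0$ is reachable in $H[X]$ along arcs with $b>0$. Then $b(\Delta_H^-(Y))\le b(\Delta_H^-(X))$. Since $\sigma(Y)\ge0=\sigma(X)$, we get $q[z_Y]\ge q[z_X]>q[z_{v_0}]$. Thus $z_{v_0}$ does not span $z_Y$ with respect to $q$. By Lemma 1(b), $H[X]$ has an arc $uv$ with $b(uv)>0$ such that $z_v$ does not span $z_u$.

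By Lemma 1(c), there is an $s$ with $z_u(s)>z_v(s)$ such that, for all small $\varepsilon>0$, the vector $z':=z_v+\varepsilon\chi_s$ satisfies

$$q[z']=q[z_v]+\varepsilon\quad\text{and}\quad z'\le z_X.$$

Let $Z$ be any tight set entered by $uv$. As $v\in X\cap Z\cap C$, submodularity and (3) show that $X\cap Z$ is tight and that

$$q[z_X]+q[z_Z]=q[z_{X\cup Z}]+q[z_{X\cap Z}].$$

Since $u\in X\setminus Z$, the minimality of $X$ gives $q[z_{X\cap Z}]=q[z_v]$. Lemma 1(a), applied to $z_X$ and $z_Z\vee z'$, now yields

$$q[z_X]+q[z_Z\vee z']\ge q[z_{X\cup Z}]+q[z']=q[z_X]+q[z_Z]+\varepsilon.$$

This holds for all small $\varepsilon>0$. Hence $z_Z(s)=z_v(s)$ and $\sigma_s(Z)>0$.

For a non-tight set $Z$ entered by $uv$, we have $\sigma_s(Z)\ge\sigma(Z)>0$. So (4)–(7) are all positive, and Push does not stop. □

Consider an iteration of Step 2. The function $\varphi$ is convex and nonnegative, and it vanishes at $r(S)$. So it is nonincreasing, and $q$ is a polymatroid with $q(S)=\varphi(0)$. By (1), condition (3) says exactly that $\kappa(Q)\ge\varphi(r(Q))$ for all $Q$, which holds by construction. Therefore Lemma 3 applies, and after the iteration

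$$y_v(S\setminus Q)\ge\varphi(r(Q))\quad\text{for all }v\in C,\ Q\subseteq S.\tag{11}$$

No other iteration changes these vectors or uses an arc with head in $C$. From now on, $y_v$ denotes the final vector.

**Lemma 4.** *Steps 3 and 4 define a packing over time with $x^v(t)=d\wedge ty_v$ for all $v\in V$ and $t>0$.*

*Proof.* If $uv$ is an arc of $B^{s,j}$, then by (5) the coordinate $y_u(s)$ was at least $\Lambda_j$ before $y_v(s)$ was. Hence $B^{s,j}$ is a $\pi(s)$-branching. A push raising $y_v(s)$ from $\Lambda_i$ to $\Lambda_j$ puts its arc into $B^{s,i+1},\dots,B^{s,j}$, whose rates sum to the amount pushed. So the branchings containing an arc $a$ have total rate at most $c(a)$.

Fix $s$. We claim that the restrictions of $\xi_1,\dots,\xi_j$ to $[0,T_j)$ are injective and that their images partition $[0,d(s))$. This is clear for $j=1$. If it holds for $j-1$, then (9) is a finite union of half-open intervals of total length

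$$\Lambda_{j-1}(T_{j-1}-T_j)=d(s)-\Lambda_{j-1}T_j=\lambda^{s,j}T_j.$$

It is exactly the set missed by $\xi_1,\dots,\xi_{j-1}$ on $[0,T_j)$. So $\xi_j$ is well defined and the claim holds for $j$.

Sending a packet along $B^{s,j}$ extends its branching to a $\pi(s)$-branching on the union of the two vertex sets. This gives (t1), and the bound on the rates gives (t2).

If $v\in\pi(s)$ or $y_v(s)=0$, the formula for $x^v(t)(s)$ is clear. Otherwise $y_v(s)=\Lambda_j$ for some $j\ge1$, and $v$ lies exactly in $B^{s,1},\dots,B^{s,j}$. By the claim, $v$ receives distinct packets of $s$ at rate $\Lambda_j$ until time $T_j$, when it has them all. □

In particular, $y_v$ vanishes outside $\pi^\dagger(U(v))$.

The next lemma is the core of the proof. Induction over strongly connected components, with a cut enlarged by a closed set, was used for static packings by Hörsch and Szigeti [11]. Here we must also handle upstream vertices that are not yet complete.

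**Lemma 5.** *Let $h$ be admissible and $r':=h\circ r$. Let $R',g'_t,\ell'_t$ be defined from $r'$. Then for all $v\in V$ and $t>0$,*

$$r'[ty_v]\ge\min\{R'(v),\ \ell'_t(U(v))\}.$$

*Proof.* Fix $t$, and use induction along the order of Step 2. Let $C,W,H,\kappa,\varphi,\alpha_0$ belong to the iteration with $v\in C$. The right-hand side equals $k:=\min\{R'(W),\ell'_t(W)\}$. Let $\bar y$ denote the vectors at the start of this iteration. Thus $\bar y_u=y_u$ on $W\setminus C$, and $\bar y_u=\infty_{\pi^\dagger(u)}$ on $C$.

**Claim.** *If $X\subseteq W$ meets $C$, then $t\,c(\Delta_H^-(X))+r'[t\bar y_X]\ge k$.*

*Proof.* Suppose first that $r'[ty_u]<R'(u)$ for some $u\in X\setminus C$. By induction and $U(u)\subseteq W$,

$$r'[t\bar y_X]\ge r'[ty_u]\ge\ell'_t(U(u))\ge\ell'_t(W)\ge k.$$

Otherwise $r'[ty_u]=R'(u)$ for all $u\in X\setminus C$. Put $X':=X\cup U(X\setminus C)$. By Lemma 1(b) and (d), $t\bar y_X$ spans $\infty_{\pi^\dagger(X')}$ with respect to $r'$. So $r'[t\bar y_X]\ge r'(\pi^\dagger(X'))$.

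Since $U(X\setminus C)$ is closed, an arc of $D$ entering $X'$ has its head in $X\cap C$. It is therefore an arc of $H$ entering $X$. Hence

$$t\,c(\Delta_H^-(X))+r'[t\bar y_X]\ge g'_t(X').$$

Finally, $U(X')=W$, so $R'(X')=R'(W)$. By the definition of $\ell'_t$, either $g'_t(X')\ge R'(W)$ or $g'_t(X')\ge\ell'_t(W)$. □

By (1) and (8), the claim gives $t\kappa(Q)+h(r(Q))\ge k$ for all $Q$. In other words, the graph of the convex function

$$\psi(\alpha):=\frac{k-h(\alpha)}{t}$$

passes on or below all the points $(r(Q),\kappa(Q))$. Consequently $\psi\le\varphi$ on $[\alpha_0,r(S)]$.

Let $Q\subseteq S$ with $y_v(S\setminus Q)<\infty$. Taking $X=\{v\}$ in (8) shows that $\kappa(Q)<\infty$, so $r(Q)\ge\alpha_0$. By (11),

$$r'(Q)+ty_v(S\setminus Q)\ge h(r(Q))+t\psi(r(Q))=k.$$

For all other $Q$ the left-hand side is infinite. Hence $r'[ty_v]\ge k$. □

*Proof of Theorem 4(a)–(c).* The identity is admissible, so it suffices to prove (c). Fix an admissible $h$, and let $m'$ be defined from $r'=h\circ r$. Lemma 2, applied to $r'$, shows that no packing over time has least value above $m'(t)$ or gives a closed set $W$ a level above $\ell'_t(W)$.

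By Lemma 4 and (2), the value of $v$ in our packing is $r'[ty_v]$. If $v\in W$ is incomplete, then Lemma 5 shows that its value is at least $\ell'_t(U(v))\ge\ell'_t(W)$. This proves (b) for $r'$.

Taking $W=V$, every incomplete vertex has value at least $\ell'_t(V)\ge m'(t)$. A complete vertex $v$ has value $R'(v)=g'_t(U(v))\ge m'(t)$. This proves (a) for $r'$. □

### 4.4 Complexity of the algorithm

Let $n:=|V|$. The count of growing lattices in the next proof is taken from [21, Theorem 53.9].

**Lemma 6.** *Push runs in strongly polynomial time. If all finite input numbers are integers, then so are all amounts pushed.*

*Proof.* By (1) and Theorem 3, $\sigma$ and $\sigma_s$ can be evaluated in strongly polynomial time. Term (7) is a submodular minimization over $\{v\}\subseteq X\subseteq W\setminus\{u\}$. Term (6) takes one such minimization for each $w\ne u$ with $z_w(s)>z_v(s)$, with $w$ forced into $X$. Integrality is clear from (4)–(7).

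It remains to count the pushes. Call a push *major* if $\mu$ equals (4), (6) or (7). Term (4) is attained at most $|E|$ times.

For $v\in C$ and $f\in\{\sigma\}\cup\{\sigma_s\mid s\in S\}$, consider the family $\{X\subseteq W\mid v\in X,\ f(X)=0\}$. It contains $W$. It is closed under union and intersection, because $f$ is submodular and nonnegative on sets containing $v$. By Lemma 3 it never loses a member. Such a family is determined by specifying, for each $w\in W$, its smallest member containing $w$. When the family grows, one of these sets shrinks, so it grows at most $n^2$ times.

A push attaining (6) or (7) lowers some value of $\sigma$ or $\sigma_s$ from $\mu>0$ to 0, and so enlarges one of these families. Hence there are at most $|E|+(|S|+1)n^3$ major pushes.

Any other push raises $z_v(s)$ to a value already taken by some $z_w(s)$, and creates no new value. In a run of such pushes, each coordinate is therefore raised fewer than $n$ times. So a run has length at most $n^2|S|$. □

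**Lemma 7.** *In each iteration of Step 2, the function $\varphi$ has $O(|C|(|S|+1))$ linear pieces and can be computed in strongly polynomial time.*

*Proof.* Again let $\bar y$ denote the vectors at the start of the iteration. For $v\in C$, define $\kappa_v$ as in (8) with the restriction $v\in X$. Then $\kappa=\min_{v\in C}\kappa_v$. By (10), $\kappa_v$ is submodular on the sets $Q\supseteq\pi^\dagger(v)$, and it is infinite elsewhere.

For $\tau>0$, let $Q_\tau$ be the largest minimizer of $f_\tau:=\kappa_v+r/\tau$. For $\tau<\tau'$, monotonicity of $r$ and submodularity give

$$f_{\tau'}(Q_\tau\cup Q_{\tau'})-f_{\tau'}(Q_{\tau'})\le f_\tau(Q_\tau\cup Q_{\tau'})-f_\tau(Q_{\tau'})\le f_\tau(Q_\tau)-f_\tau(Q_\tau\cap Q_{\tau'})\le0.$$

So $Q_\tau\subseteq Q_{\tau'}$, and each $v$ yields at most $|S|+1$ sets $Q_\tau$. Every corner of the lower hull, except possibly $(r(S),0)$, is the unique point minimizing $\kappa+r/\tau$ for some $\tau>0$. It therefore comes from one of these sets. This bounds the number of pieces.

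For a given $\tau$, we minimize $\kappa+r/\tau$ by minimizing, for each $v\in C$, the submodular function $\tau c(\Delta_H^-(X))+r[\tau\bar y_X]$ over the sets $X\ni v$.

To find the leftmost corner, note that $\alpha_0=\min_{v\in C}r(\pi^\dagger(v))$ and that $\kappa$ is nonincreasing. So it suffices to evaluate $\kappa$, by Theorem 3, on the set $\{s\mid r(\pi^\dagger(v)\cup\{s\})=\alpha_0\}$ for each $v$ attaining $\alpha_0$.

Now apply the method of Eisner and Severance [3], starting from the chord between the leftmost corner and $(r(S),0)$. For a chord of slope $-1/\tau$, minimize $\kappa+r/\tau$. If the optimum lies strictly below the chord, split the chord there and recurse. A horizontal chord has height 0 and needs no work. The number of minimizations is linear in the number of corners. □

We can now complete the proof of Theorem 4. By Lemmas 6 and 7, Steps 1–3 take polynomially many operations, and each $p$ is polynomially bounded. In Step 4, defining $\xi_j$ cuts $[0,d(s))$ at no more than $j-1$ new points, namely the points $\xi_i(T_j)$. So each $\xi_j$ is given by a list of $O(p^2)$ intervals.

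Finally, the numbers have polynomial size. For integral input, the corners of $\varphi$ have integer abscissae in $[0,r(S)]$, and Push only adds and subtracts. So the iteration for $C$ multiplies a common denominator of the finite coordinates of $y$ by at most $(r(S)+1)^{O(|C|(|S|+1))}$. These coordinates never exceed $c(A)$. □

## 5 An algorithm for the discrete version

*Proof of Theorem 6(a).* We maintain integral vectors $z_v\le d$ such that $v$ holds exactly the packets $(s,1),\dots,(s,z_v(s))$ of each $s$. Initially $z_v=d|_{\pi^\dagger(v)}$. Put $L_0:=0$, and suppose that all values are at least $L_t$ at time $t$. Let

$$L_{t+1}:=\min\{c(\Delta^-(X))+r[z_X]\mid\emptyset\ne X\subseteq V\}.$$

This number is found by $n$ submodular minimizations, and $X=V$ shows that $L_{t+1}\le r(S)$.

The polymatroid $q:=\min\{r,L_{t+1}\}$ satisfies $q[z]=\min\{r[z],L_{t+1}\}$. Hence (3) holds for $H=D$, $C=V$ and $b=c$. Run Push on this input. For each push of $\mu$ on $(uv,s)$, send the next $\mu$ packets of $s$ from $u$ to $v$. By (5), $u$ holds these packets. By Lemmas 3 and 6, this is a valid round, computed in strongly polynomial time, and afterwards all values are at least $L_{t+1}$. The construction does not depend on $T$.

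Fix $T$. Let $X$ attain $L_{t+1}$, and let $\alpha:=r[z_X]$, evaluated before the round. Then $\alpha\ge L_t$. By (2) we also have $\alpha\ge r(\pi^\dagger(X))$, so $T\,c(\Delta^-(X))+\alpha\ge m(T)$. Integrality gives $c(\Delta^-(X))\ge\lceil(m(T)-\alpha)/T\rceil$. Since $F_T$ is nondecreasing on $\mathbb Z$,

$$m(T)-L_{t+1}\le F_T(m(T)-\alpha)\le F_T(m(T)-L_t).$$

By induction, $m(T)-L_t\le F_T^t(m(T))$ for all $t$. □

## 6 Concluding remarks

With constant rates, zero transit times and divisible packets, one polymatroid-based packing serves all deadlines optimally. Section 3 shows that divisibility is needed to attain the bound $m(t)$. Two other features of Theorem 4 are also needed.

First, the vertices cannot all be served optimally as individuals. Let $u$ hold two independent unit files $s_1,s_2$, let $v_i$ hold $s_i$, and take arcs $uw,wv_1,wv_2$ of rate 1. Either $v_i$ can reach value 2 at time 1. Both cannot, since two units would have to cross $uw$.

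Second, the two directions of a link cannot share their rate. Take a triangle $u,v,w$ with independent files of sizes $1,1,2$, where the links $uv,uw,vw$ have shared rates $8,1,1$. By Theorem 4, least value 2 is attainable at time $1/5$, by splitting $uv$ evenly and directing the other links away from $w$. Least value $16/7$ is attainable at time $2/7$, by splitting all links evenly. However, the first goal forces all capacity up to time $1/5$ to serve $u$ and $v$. Then $w$ has value at most $2+2(2/7-1/5)<16/7$ at time $2/7$.

The instances of Section 3 store each packet at many vertices. We do not know whether discrete packings can always attain $m(t)$ at all integer times when $r(Q)=d(Q)$ and every $\pi(s)$ is a single vertex.
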